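# Multivariate Density Deconvolution with Berkson Errors: When Kernel Estimators Are Not Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of $W=X+\eta$ in $\mathbb R^p$ from $n$ observations of $Y=X+\xi$, where $\xi$ is standard normal and the Berkson error $\eta$ has a known distribution of scale $\sigma$. We find the minimax risk and the risk of the best kernel estimator, uniformly in $\sigma$, both for Sobolev densities of $X$ and for arbitrary distributions of $X$. The two risks have the same order when $p=1$, but in general not when $p\ge2$. For normal Berkson errors of fixed variance $\sigma^2<1/2$ and arbitrary $X$, the best kernel estimator has risk of order $n^{-\sigma^2}(\ln n)^{p/2-1}$, whereas the minimax risk is of order $n^{-\sigma^2}(\ln n)^{-1/2}$ in every dimension. The rate changes its form at $\sigma^2=1/2$. Our bounds match up to constants away from this transition, and up to a power of $\ln\ln n$ at it.

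## 1 Introduction

A quantity of interest may be separated from the data by two different errors. An instrument measures a nominal exposure $X$ with a classical error $\xi$, while the exposure that a subject receives is $W=X+\eta$, where $\eta$ is an error of the type introduced by Berkson (1950). One then has to estimate the pdf $f_W$ from i.i.d. observations
$$Y_l=X_l+\xi_l\in\mathbb R^p,\qquad l=1,\dots,n. \tag{1.1}$$
Here $X,\xi,\eta$ are independent, the distribution $F$ of $X$ is unknown, and the densities $f_\xi$ and $f_\eta(x)=\sigma^{-p}g(x/\sigma)$ are known.

Delaigle (2007) constructed kernel estimators for this model, and Pensky (2017) studied their pointwise minimax theory. Long *et al.* (2016) considered small Berkson errors in $\mathbb R^p$ with $\xi=0$. Rimal and Pensky (2018) treated both errors together for $p=1$. They assumed that $X$ has a density in a Sobolev ball, derived the bandwidth as a function of $n$ and $\sigma$, and showed that the Berkson error can take over the role of the kernel. They left the multivariate case open, expecting it to be routine.

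Optimizing the bandwidth presupposes that a kernel estimator is the right tool. However, such an estimator benefits from the Berkson error only through the decay of its characteristic function $f_\eta^*$. The model says more: the ratio $f_W^*/f_\eta^*$ is itself a characteristic function. We ask whether this information improves the rate of convergence. We also ask how much the smoothness of $F$ matters once this information is used. The second question is relevant because $W$ has a density even if $X$ is discrete, as nominal doses and midpoints of income ranges are.

The closest results of which we know do not suggest a gain. Butucea and Tsybakov (2008) proved sharp optimality of a kernel estimator over univariate ellipsoids of supersmooth densities. When $\xi$ and $\eta$ are both standard normal, so that $f_W=f_Y$, Kim and Guntuboyina (2022) showed that a kernel estimator attains the minimax rate $n^{-1}(\ln n)^{p/2}$ over all $F$, for every $p$. For normal errors, $\sigma<1$ and $p=1$, Kim and Sen (2026) obtained polynomial rates under tail conditions on $F$, with a lower bound that matches the leading exponent.

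We answer both questions for normal $\xi$. Kernel estimators are rate optimal when $p=1$, and when $X$ has a density with at least $p/2$ Sobolev derivatives. Otherwise they can lose a power of $\ln n$ that grows linearly with $p$. The reason is geometric: the frequencies that can be estimated fill a ball, and the boundary of this ball is curved.

We write $f^*(s)=\int e^{is\cdot x}f(x)dx$, and similarly for measures. The spectrum of $f$ is the support of $f^*$, and $\|\cdot\|$ is the $L^2$ norm. Vectors are split as $s=(s_1,s')$, and $d\omega$ is the uniform probability measure on the unit sphere. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $\sigma$ or $F$. All statements are for $n\ge n_0$, where $n_0$ is such a constant.

Section 2 constructs the estimator, Section 3 states the risk bounds, and Section 4 discusses them. Section 5 contains the proofs.

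## 2 Construction of the estimator

Put $L=\lceil\ln n\rceil$. We make the following assumptions.

**(A1)** The error $\xi$ is standard normal in $\mathbb R^p$.

**(A2)** For some $\alpha,\beta,\gamma\ge0$, with $\beta=0$ iff $\gamma=0$, one has $|g^*(s)|\asymp(1+|s|^2)^{-\alpha/2}e^{-\gamma|s|^\beta}$. Thus
$$|f_\eta^*(s)|^2\asymp w(|s|^2),\qquad w(y)=(1+\sigma^2y)^{-\alpha}\exp(-2\gamma\sigma^\beta y^{\beta/2}).$$

**(A3)** The Berkson error is small: $0<\sigma\le1$ and, for a fixed $\theta_0\in(0,1)$,
$$\theta:=\gamma\beta\sigma^\beta L^{\beta/2-1}\le\theta_0 .$$

The number $\theta$ compares the exponential decay rates of $f_\eta^*$ and $f_\xi^*$ at $|s|^2=L$. If $\beta<2$, then $\theta\to0$. If $g$ is standard normal, then $\theta=\sigma^2$.

The distribution $F$ belongs to a class $\mathcal F$. This is either the set $\mathcal P$ of all probability measures on $\mathbb R^p$, or the set $\mathcal S(k,B)$ of pdfs $f$ with $\int|f^*(s)|^2(1+|s|^2)^kds\le B^2$.

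An unbiased estimator of $F^*(s)$ is $\hat\varphi(s)=e^{|s|^2/2}n^{-1}\sum_le^{is\cdot Y_l}$. A *kernel estimator* of $f_W$ has Fourier transform $K^*\hat\varphi f_\eta^*$, where $K^*$ is any nonrandom function. This covers all kernels and all bandwidths, including zero. Its mean integrated squared error (MISE) equals
$$(2\pi)^{-p}\int|f_\eta^*|^2\Big\{|1-K^*|^2|F^*|^2+|K^*|^2\,\frac{e^{|s|^2}-|F^*|^2}{n}\Big\}ds. \tag{2.1}$$

We fix three even real functions.

- $\zeta$ is a Schwartz pdf with spectrum in the unit ball.
- $\kappa$ is the convolution of $\zeta$ with the pdf proportional to $(1+|x|)^{-2p}$. Its spectrum lies in the unit ball, and $\kappa(x)\asymp(1+|x|)^{-2p}$.
- $V$ is a Schwartz function with $V^*(s)=1$ for $|s|\le3$ and $V^*(s)=0$ for $|s|\ge4$.

For a positive diagonal matrix $D$, let $\kappa_D(x)=\kappa(D^{-1}x)/\det D$, and define $\zeta_D$ and $V_D$ likewise. A scalar subscript stands for a multiple of the identity. Put
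$$q=(p-1)/2,\qquad m=\lceil q\rceil,\qquad M=L^q,\qquad\delta=2/\sqrt L .$$

A new estimator is needed only when $p\ge2$ and either $\mathcal F=\mathcal P$ or $\mathcal F=\mathcal S(k,B)$ with $1/2\le k<p/2$. For $\mathcal F=\mathcal P$, set $k=1/2$ in the definitions
$$j_0=L-\lceil(p-1)\ln L\rceil,\quad j_1=L-\lceil(2k-1)\ln L\rceil,\quad d_j=1+\min(|j-j_0|,|j-j_1|).$$
We divide the frequencies into shells $j-1<|s|^2\le j$, $j\ge1$, and let
$$S_j(\varphi)=\int_{j-1}^j\!\int|\varphi(\sqrt y\,\omega)|^2d\omega\,dy,\qquad J(y,x)=\int e^{i\sqrt y\,\omega\cdot x}d\omega,$$
$$A_j(x)=\int_{j-1}^jJ(y,x)\,dy,\qquad\tilde A_j(x)=\int_{j-1}^je^{y/2}J(y,x)\,dy.$$
With $\nabla a_j=a_j-a_{j-1}$, define
$$\Psi_j=\nabla^m\big(e^{(L-j)/2}\nabla^mA_j\big),\qquad\tilde\Psi_j=\nabla^m\big(e^{(L-j)/2}\nabla^m\tilde A_j\big).$$
Since $EJ(y,x-\xi)=e^{-y/2}J(y,x)$, the statistic $\hat\psi_j(x)=n^{-1}\sum_l\tilde\Psi_j(x-Y_l)$ is unbiased for $\Psi_j*F(x)$. For a probability measure $G$, consider the criterion
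$$\Lambda(G)=\sum_{j=1}^{j_0}\frac{e^{L-j}}{d_j^2}S_j(G^*-\hat\varphi)+\sum_{j=j_0+1}^{j_1}\frac M{d_j^2}\int|\Psi_j*G-\hat\psi_j|\,(\kappa_\delta*G)\,dx. \tag{2.2}$$
The first sum fits the low frequencies in the usual way. The second fits the higher frequencies only at those locations where $G$ puts its mass.

Choose $\hat F\in\mathcal F$ with $\Lambda(\hat F)\le\inf_{\mathcal F}\Lambda+1$, and put
$$\hat f_W=\hat F*f_\eta. \tag{2.3}$$
The criterion is continuous under weak convergence. Hence $\hat F$ can be chosen measurably, as the first suitable member of a fixed dense sequence in $\mathcal F$. The estimator (2.3) is a pdf, and $\hat F$ depends on neither $g$ nor $\sigma$.

## 3 Estimation error

Let
$$\Delta(\mathcal F)=\inf_{\hat f}\sup_{F\in\mathcal F}E\|\hat f-f_W\|^2$$
be the minimax risk, and let $\Delta_K(\mathcal F)$ be the same infimum restricted to kernel estimators.

Curvature enters through the first lemma. It is a finite-difference form of a known fact: the spherical averages of $|\nu^*|^2$ have smoothness $q$ for every finite measure $\nu$. See Goldberg and Stolyarov (2018, Theorem 1.16), who use this to control a Fourier transform near a surface on which it vanishes.

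**Lemma 1.** *Let $p\ge2$. For all $y,h>0$ and $x\in\mathbb R^p$,*
$$\Big|\sum_{l=0}^m(-1)^l\binom mlJ(y+lh,x)\Big|\lesssim(h/y)^q.$$

The error of $\hat\varphi$ in shell $j$ is of order $e^{j-L}$. The next lemma shows that, beyond $j_0$, the error of $\hat F^*$ grows at only half this exponential rate.

**Lemma 2.** *Under (A1), for every $F\in\mathcal F$ and $1\le j\le j_1$, the estimator of Section 2 satisfies*
$$ES_j(\hat F^*-F^*)\lesssim d_j^{m+2}\varepsilon_j,\qquad\varepsilon_j=\min\{e^{j-L},\,M^{-1}e^{(j-L)/2}\}.$$
*If $\mathcal F=\mathcal P$, then also $ES_j(\hat F^*-F^*)\lesssim\min\{1,(j/L-1)^q\}$ for $j>L$.*

The lower bounds rest on a large family of perturbations whose spectra begin at a given sphere.

**Lemma 3.** *Let $p\ge2$. There are constants $r_0,c,C$, depending only on $p$, with the following property. Let $r_0\le r\le t/4$ and $D=\mathrm{diag}(t,r,\dots,r)$. Then there are real functions $\nu_1,\dots,\nu_N$, with $N\ge16$ and $\ln N\ge cr^{2(p-1)}$, such that*

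(a) $|\nu_l|\le\kappa_D$;

(b) *on the spectrum of $\nu_l$ one has $|s|^2\ge t^2-C$, $|s_1|\le2t$ and $|s'|\le5r$;*

(c) $\int_{|s|^2\le t^2+C}|\nu_l^*-\nu_{l'}^*|^2ds\ge c/\det D$ *for $l\ne l'$.*

Define
$$I=\int_{|s|^2>L}w(|s|^2)\,ds,\qquad\Gamma=\min\{\ln L,\,|2\theta-1|^{-1}\}^{m+3}.$$
The factor $\Gamma$ is bounded when $\theta$ stays away from $1/2$, and it is always $O((\ln\ln n)^{m+3})$.

**Theorem 1.** *Let (A1)–(A3) hold, with $\alpha>p/2$ if $\gamma=0$, so that $g\in L^2$. Then $\Delta_K(\mathcal P)\asymp I$ and*
$$\Delta_1\lesssim\Delta(\mathcal P)\lesssim\Gamma\Delta_1,\qquad\Delta_1=I\,(1+\theta L)^{-(p-1)\min(1/2,\,1-\theta)}.$$

**Theorem 2.** *Let (A1)–(A3) hold, and let $\mathcal S=\mathcal S(k,B)$ with $k\ge1/2$ and $B>0$. Then $\Delta_K(\mathcal S)\asymp w(L)L^{\theta(k+p/2-1)-k}$ and*
$$\Delta_2\lesssim\Delta(\mathcal S)\lesssim\Gamma\Delta_2,\qquad\Delta_2=\Delta_K(\mathcal S)\,L^{-\min(\theta,\,1-\theta)\,(p/2-k)_+}.$$

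If $p=1$, or if $k\ge p/2$ in Theorem 2, a kernel estimator attains the lower bound and $\Gamma$ can be omitted. In all other cases the upper bound is attained by (2.3).

For standard normal $g$, one has $I\asymp n^{-\sigma^2}\sigma^{-p}(1+\sigma^2\ln n)^{p/2-1}$. Hence, uniformly over $\sigma^2\in(0,1)$ bounded away from $1/2$ and $1$,
$$\Delta(\mathcal P)\asymp n^{-\sigma^2}\sigma^{-p}(1+\sigma^2\ln n)^{-1/2+(p-1)(\sigma^2-1/2)_+}. \tag{3.1}$$
Table 1 collects the rates for fixed $\sigma$.

| Class | Best kernel estimator | Minimax, $\sigma^2<1/2$ | Minimax, $1/2<\sigma^2<1$ |
|---|---|---|---|
| $\mathcal P$ | $p/2-1$ | $-1/2$ | $\sigma^2(p-1)-p/2$ |
| $\mathcal S(k,B)$, $1/2\le k<p/2$ | $\sigma^2(k+p/2-1)-k$ | $\sigma^2(2k-1)-k$ | $\sigma^2(p-1)-p/2$ |
| $\mathcal S(k,B)$, $k\ge p/2$ | $\sigma^2(k+p/2-1)-k$ | same as kernel | same as kernel |

*Table 1: The exponent $\tau$ in the risk $n^{-\sigma^2}(\ln n)^\tau$ for normal Berkson errors.*

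## 4 Discussion

By Theorem 1, kernel estimators are rate optimal over $\mathcal P$ exactly when $p=1$ or $\theta L$ stays bounded. For supersmooth Berkson errors, the latter means $\sigma\lesssim(\ln n)^{-1/2}$. This is the order of the threshold $\mu_1$ of Rimal and Pensky (2018). Thus, for $p\ge2$, kernel estimators stop being optimal at the scale where the Berkson error starts to reduce the risk.

The theorems also show how much smoothness can be dropped at no cost. Let $\theta\in(0,1)$ be fixed, and note that $\mathcal S(1/2,B)\subset\mathcal S(k,B)\subset\mathcal P$ for $k\le1/2$. If $\theta<1/2$, then $\Delta(\mathcal S(k,B))\asymp\Delta(\mathcal P)$ iff $k\le1/2$. If $\theta>1/2$, this holds iff $k\le p/2$.

The transition reflects a change in the least favorable distributions in $\mathcal P$. For fixed $\theta<1/2$, they are concentrated on a tube of length $\sqrt{\ln n}$ and unit width, which explains why the rate is the one-dimensional one. For $\theta>1/2$, they fill a ball of radius $\sqrt{\ln n}$ and oscillate in all directions at once.

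For $p=1$, the bandwidth used in the proof of Theorem 2 is, up to rounding $\ln n$, the bandwidth $\mu_1$ of Rimal and Pensky (2018). Its $\ln\ln n$ term produces the factor $L^{\theta(k-1/2)}$, which is absent from Case VI of their Table 2. Our lower bound shows that this factor is needed.

We have not determined whether $\Gamma$ can be removed at $\theta=1/2$. The results are restricted to normal $\xi$. Also, we do not offer an efficient algorithm for minimizing (2.2).

## 5 Proofs

### 5.1 Proofs of the main statements

We use the following theorem (Stein, 1993, Chapter VIII, §3). If $\mu$ has a smooth compactly supported density on a smooth hypersurface in $\mathbb R^p$ with nonvanishing Gaussian curvature, then
$$|\mu^*(z)|\le C(1+|z|)^{-q}. \tag{5.1}$$
The constant is uniform over compact smooth families of such measures. The supplementary Lemmas 4–6 are in Section 5.2.

**Proof of Lemma 1.** Since $|J|\le1$, we may assume $h\le y$. Write $J(y,x)=J_0(\sqrt y|x|)$ with $J_0(r)=\int e^{ir\omega_1}d\omega$. By (5.1), $J_0$ and each of its derivatives are $O((1+r)^{-q})$.

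Put $r=\sqrt y|x|$. On $[1,m+1]$, the function $u\mapsto J_0(r\sqrt u)$ is $O((1+r)^{-q})$, and its $m$-th derivative is $O((1+r)^{m-q})$. The sum in the lemma is, up to sign, its $m$-th difference with step $h/y$. As $m\ge q$, it is at most
$$C(1+r)^{-q}\min\{1,(1+r)h/y\}^m\le C(h/y)^q.\qquad\square$$

**Proof of Lemma 2.** Let $\nu=\hat F-F$ and $\Xi=\Lambda(F)+1$, so that $\Lambda(\hat F)\le\Xi$. Write $S_j=S_j(\nu^*)$, with $S_j=0$ for $j\le0$. For $j\ge1$,
$$S_j=\iint A_j(x-\tilde x)\,d\nu(x)\,d\nu(\tilde x). \tag{5.2}$$

*Step 1: $E\Xi\lesssim1$.* First, $ES_j(\hat\varphi-F^*)\le e^j/n\lesssim e^{j-L}$. Next, put $\bar A_j(x)=\int_{-1}^0e^{u/2}J(j+u,x)du$. Then $\tilde A_j=e^{j/2}\bar A_j$, and so
$$\tilde\Psi_j=e^{L/2}\sum_{l=0}^m(-1)^l\binom mle^{-l/2}\,\nabla^m\bar A_{j-l}.$$
For $j_0<j\le j_1$, Lemma 1 gives $\sup|\tilde\Psi_j|\lesssim\sqrt n/M$. Hence $E|\hat\psi_j(x)-\Psi_j*F(x)|\lesssim1/M$ for every $x$. Since $\kappa_\delta*F$ is a nonrandom pdf and $\sum d_j^{-2}\lesssim1$, the claim follows.

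The remaining steps are deterministic. The first sum in (2.2) gives
$$S_j\le4\,\Xi\,d_j^2e^{j-L},\qquad j\le j_0. \tag{5.3}$$

*Step 2: a difference inequality.* Put $b_j=e^{(L-j)/2}\nabla^mS_j$. Fix $j_0<j\le j_1$ and let $v=\Psi_j*\nu$. By (5.2), $\nabla^mb_j=\int v\,d\nu$.

The spectrum of $v$ lies in $\{|s|^2\le L\}$, so $v=V_\delta*v$ and $\int v\,d\nu=\int v\,(V_\delta*\nu)dx$. Since $|V|\lesssim\kappa$ and the measures $\hat F,F$ are nonnegative,
$$|V_\delta*\nu|\lesssim\kappa_\delta*\hat F+\kappa_\delta*F=2\min(\kappa_\delta*\hat F,\,\kappa_\delta*F)+|\kappa_\delta*\nu|.$$
Also $|v|\le|\Psi_j*\hat F-\hat\psi_j|+|\Psi_j*F-\hat\psi_j|$. By (2.2), the integral of $|v|$ against the minimum is therefore at most $2\Xi d_j^2/M$.

The other integral is at most $\|v\|\,\|\kappa_\delta*\nu\|$. The transform $A_j^*$ equals $C|s|^{2-p}$ on shell $j$ and vanishes elsewhere, so $\|A_j\|\lesssim1$ and $\|v\|\le2\|\Psi_j\|\lesssim M$. The spectrum of $\kappa_\delta$ lies in $\{|s|^2\le L/4\}$, so (5.3) gives $\|\kappa_\delta*\nu\|^2\lesssim\Xi L^Ce^{-3L/4}$. Consequently,
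$$|\nabla^mb_j|\lesssim\Xi\,d_j^2/M,\qquad j_0<j\le j_1. \tag{5.4}$$

*Step 3: boundary values.* We claim that $|b_j|\lesssim\Xi/M$ for $j_0-m<j\le j_0$ and for $j_1-m<j\le j_1$.

Near $j_0$, this follows from (5.3) and $e^{L-j_0}\asymp M^2$. If $\mathcal F=\mathcal P$, then $j_1=L$, and the claim near $j_1$ follows from (5.2) and Lemma 1, because $\nu$ has total variation at most 2. If $\mathcal F=\mathcal S(k,B)$, then $S_j\lesssim L^{1-p/2-k}$ for $j\asymp L$, while $e^{(L-j_1)/2}\asymp L^{k-1/2}$. The product is $O(1/M)$, as required.

For $j_0<j\le j_1$, sum the differences in (5.4) $m$ times, starting from whichever of $j_0,j_1$ is nearer to $j$. Each summation has $O(d_j)$ terms, so $|b_j|\lesssim\Xi d_j^{m+2}/M$. Together with (5.3), this yields
$$|\nabla^mS_j|\lesssim\Xi\,d_j^{m+2}\varepsilon_j\qquad\text{for all }j\le j_1.$$
Since $\varepsilon_{j-l}\le e^{-l/2}\varepsilon_j$ and $d_{j-l}\le(1+l)d_j$, we obtain
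$$S_j=\sum_{l\ge0}\binom{l+m-1}{m-1}\nabla^mS_{j-l}\lesssim\Xi\,d_j^{m+2}\varepsilon_j. \tag{5.5}$$

*Step 4: the outer shells.* Let $\mathcal F=\mathcal P$ and $j=L+h$. By (5.5), $\max_{l\le L}S_l\lesssim\Xi/M$. If $1\le h\le L/(2m)$, then (5.2) and Lemma 1 with step $h$ give
$$S_j\lesssim(h/L)^q+\sum_{l=1}^mS_{j-lh}\lesssim\Xi\,(h/L)^q.$$
For larger $h$, use $S_j\le4$. Taking expectations completes the proof. $\square$

**Proof of Lemma 3.** Gaussian random waves supply enough well separated functions, but their peaks are too high for (a). We remove the peaks by adding higher frequencies only. Correcting a random function into a bounded one is in the spirit of de Leeuw, Kahane and Katznelson (1977). Here the correction comes from duality and an induction on scales.

*Step 1: rescaling.* Put $R=r^2$ and $s(\lambda)=(t+r^2\lambda_1/t,\ r\lambda')$. Then
$$|s(\lambda)|^2=t^2+RQ(\lambda),\qquad Q(\lambda)=2\lambda_1+|\lambda'|^2+\varrho\lambda_1^2,\qquad\varrho=r^2/t^2\le1/16.$$
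The boundary of the convex set $\Omega=\{Q\le0\}$ contains the graph
$$\Sigma=\Big\{\lambda:\ |\lambda'|\le1,\ \lambda_1=-|\lambda'|^2\big/\big(1+\sqrt{1-\varrho|\lambda'|^2}\big)\Big\}.$$
Let $\mu$ be the lift to $\Sigma$ of a fixed smooth pdf supported in $\{|\lambda'|<1\}$. It satisfies (5.1) uniformly in $\varrho\in[0,1/16]$.

Let $\Phi(z)=\int e^{-i\lambda\cdot z}dZ(\lambda)$, where $Z$ is circular complex Gaussian white noise with control measure $\mu$. The field $\Phi$ is smooth and stationary, and its spectrum lies in $\Sigma$.

For $u\ge1$, let $\mathcal L_u$ be the space of Schwartz functions whose spectrum lies within distance $1/u$ of $\Omega$. On $\Sigma$, the first coordinate of the outer unit normal of $\Omega$ is at least $1/2$. By convexity, $P^*(\lambda+3le_1/u)=0$ whenever $P\in\mathcal L_u$, $\lambda\in\Sigma$ and $l\ge1$, where $e_1=(1,0,\dots,0)$. Therefore
$$\begin{aligned}E\Big|\int\Phi\bar P\Big|^2&=\int|P^*|^2d\mu=\sum_{l=0}^m(-1)^l\binom ml\int|P^*(\lambda+3le_1/u)|^2d\mu(\lambda)\\&=\iint\big(1-e^{3i(z_1-\tilde z_1)/u}\big)^m\mu^*(z-\tilde z)P(z)\overline{P(\tilde z)}\,dz\,d\tilde z\ \lesssim\ u^{-q}\|P\|_1^2.\end{aligned} \tag{5.6}$$
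The last step uses (5.1) and $m\ge q$, as in Lemma 1.

*Step 2: induction on scales.* Let $a_u=u^{-q/2}$ and, for $v\in\mathbb R^p$,
$$T_u(v)=\sup\Big\{\mathrm{Re}\int\Phi\bar P-\frac{a_u}u\int|z-v|\,|P(z)|\,dz:\ P\in\mathcal L_u,\ \|P\|_1\le1\Big\}\ge0.$$
The supremum can be taken over a countable set, and its law does not depend on $v$. We show that
$$ET_u(0)\le C,\qquad u=1,2,4,\dots \tag{5.7}$$

Each derivative of $\Phi$ has bounded variance. By the Sobolev inequality, the supremum of $|\Phi|$ over a unit cube has bounded moments of every order. Hence $ET_1(0)\le E\sup_z(|\Phi(z)|-|z|)_+\le C$.

Now let $P\in\mathcal L_{2u}$. Then $P=\int P\,\zeta_{2u}(\cdot-v)\,dv$, and each $P\,\zeta_{2u}(\cdot-v)$ belongs to $\mathcal L_u$. Denoting by $[v]$ a nearest point of $u\mathbb Z^p$, we get
$$\mathrm{Re}\int\Phi\bar P\le\iint\Big\{T_u([v])+\frac{a_u}u|z-[v]|\Big\}|P(z)|\,\zeta_{2u}(z-v)\,dz\,dv.$$
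Put $T'=\sup_{l\in\mathbb Z^p}\{T_u(ul)-a_{2u}|l|/2\}\ge0$. Then
$$T_u([v])\le T'+\frac{a_{2u}}{2u}|z|+\frac{a_u}u|z-[v]|.$$
Since $\int|z-[v]|\,\zeta_{2u}(z-v)dv\le Cu$, it follows that $T_{2u}(0)\le T'+Ca_u$.

By (5.6), $T_u(ul)$ is a supremum of Gaussian variables with variances $O(a_u^2)$. The Gaussian concentration inequality shows that it exceeds its mean by $x>0$ with probability at most $\exp(-cx^2/a_u^2)$. Consequently,
$$ET'\le ET_u(0)+\sum_{l\in\mathbb Z^p}E\big(T_u(ul)-ET_u(0)-a_{2u}|l|/2\big)_+\le ET_u(0)+Ca_u.$$
Thus $ET_{2u}(0)\le ET_u(0)+Cu^{-q/2}$. Since $q>0$, the increments are summable over dyadic $u$, which proves (5.7).

*Step 3: removing the peaks.* Take a power of two $u\in(R/4,R/2]$. By (5.7) and Markov's inequality, on an event $\mathcal E$ of probability at least $1/2$,
$$\Big|\int\Phi\bar P\Big|\le C\int(1+|z|/R)\,|P(z)|\,dz\qquad\text{for all }P\in\mathcal L_u.$$
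On $\mathcal E$, the Hahn–Banach theorem provides a function $\tilde\Phi$ such that $|\tilde\Phi(z)|\le C(1+|z|/R)$ and $\int(\tilde\Phi-\Phi)\bar P=0$ for all $P\in\mathcal L_u$. Both properties persist if $\tilde\Phi$ is replaced by $V*\tilde\Phi$, because $V*\Phi=\Phi$ and $V*\mathcal L_u\subset\mathcal L_u$. So we may assume that the spectrum of $\tilde\Phi$ lies in $\{|\lambda|\le4\}$.

Put $U=\zeta_R\Phi$ and $\tilde U=\zeta_R\tilde\Phi$. Testing with $P(z)=\zeta_R(z)e^{-i\lambda\cdot z}$ shows that $\tilde U^*(\lambda)=U^*(\lambda)$ for $\lambda$ within distance $1/R$ of $\Omega$. The spectrum of $U$ lies in the $1/R$-neighborhood $\Sigma_R$ of $\Sigma$, on which $|Q|\le C/R$. Hence
$$|\tilde U|\lesssim\kappa_R,\qquad\tilde U^*=U^*\text{ on }\Sigma_R,\qquad\operatorname{supp}\tilde U^*\subset\{|\lambda|\le5,\ Q\ge-C/R\}. \tag{5.8}$$

*Step 4: separation.* One has $E\|U\|^2\asymp R^{-p}$. Balls of radius $1/R$ have $\mu$-measure $O(R^{1-p})$. So, for $f\in L^2$, the Cauchy–Schwarz inequality gives
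$$E\Big|\int U\bar f\Big|^2=\int|(\zeta_Rf)^*|^2d\mu\lesssim R^{-p}\iint_{|\tilde\lambda-\lambda|\le1/R}|f^*(\tilde\lambda)|^2d\tilde\lambda\,d\mu(\lambda)\lesssim R^{1-2p}\|f\|^2.$$
The squared distance between two independent copies of $U$ is thus distributed as $\sum v_lZ_l^2$. Here the $Z_l$ are independent standard normal variables, $v:=\sum v_l\asymp R^{-p}$ and $\bar v:=\max v_l\lesssim R^{1-2p}$. Using $\ln(1+2x)\ge x$ on $[0,1]$, we obtain
$$\Pr\Big(\sum v_lZ_l^2\le\frac v4\Big)\le e^{v/(4\bar v)}\prod_l(1+2v_l/\bar v)^{-1/2}\le e^{-v/(4\bar v)}\le e^{-c_1R^{p-1}}.$$
Conditioning both copies on $\mathcal E$ multiplies this bound by at most 4. Draw $N=\lceil\exp(c_1R^{p-1}/3)\rceil$ independent conditioned copies. If $r_0$ is large, a union bound gives realizations $U_1,\dots,U_N$ with corrections $\tilde U_l$ satisfying (5.8), and with $\|U_l-U_{l'}\|^2\gtrsim R^{-p}$ for $l\ne l'$.

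Finally, let $h_l(x)=e^{-itx_1}R^p\,\tilde U_l(RD^{-1}x)/\det D$. Then $|h_l|\lesssim\kappa_D$ and $h_l^*(s(\lambda))=\tilde U_l^*(\lambda)$. On the spectrum of $h_l$, one has $|s_1-t|\le5r^2/t<t/2$, so $h_l$ and $\bar h_l$ have disjoint spectra. For a small constant $c$, the functions $\nu_l=c\,\mathrm{Re}\,h_l$ satisfy (a) and (b) by (5.8). Property (c) follows by integrating over $s(\Sigma_R)$, since $ds=R^p\,d\lambda/\det D$. $\square$

**Proof of Theorems 1 and 2.** Put $H=\min(L,1/\theta)$ and $y_k=L-(k+p/2-1)\ln L$. Note that $H/L\asymp(1+\theta L)^{-1}$. By Lemma 4(i), the rate claimed for $\Delta_K(\mathcal S)$ is of order $w(y_k)L^{-k}$.

*Upper bounds for kernel estimators.* Let $K^*$ be the indicator of $\{|s|^2\le y\}$, where $L/2\le y\le L$. By Lemma 4(ii), the variance term in (2.1) is at most
$$C\int_0^yw(u)u^{p/2-1}e^{u-L}du\lesssim w(y)L^{p/2-1}e^{y-L}.$$
For $\mathcal P$, take $y=L$. The bias term is $O(I)$, and so is the variance term, by Lemma 4(iii). For $\mathcal S$, take $y=y_k$. Both terms are then $O(w(y_k)L^{-k})$. This also proves the minimax upper bounds when $p=1$ or $k\ge p/2$.

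*Upper bounds for the estimator (2.3).* Since $w$ is nonincreasing,
$$E\|\hat f_W-f_W\|^2\lesssim\sum_{j\ge1}w(j-1)\,j^{p/2-1}\,ES_j(\hat F^*-F^*). \tag{5.9}$$
For $j_0\le j\le j_1$, Lemma 4(i) gives
$$\rho_j:=w(j)L^{p/2-1}\varepsilon_j\asymp w(L)L^{-1/2}e^{(\theta-1/2)(L-j)}.$$
In particular,
$$\rho_{j_0}\asymp w(L)L^{\theta(p-1)-p/2},\qquad\rho_{j_1}\asymp w(L)L^{\theta(2k-1)-k}.$$
By Lemmas 2 and 4(ii), the terms of (5.9) with $j\le j_0$ contribute $O(\rho_{j_0})$. Counting from the end at which $\rho_j$ is larger, the terms with $j_0<j\le j_1$ contribute at most
$$C\max(\rho_{j_0},\rho_{j_1})\sum_{l=0}^{j_1-j_0}(1+l)^{m+2}e^{-|\theta-1/2|l}\lesssim\Gamma\max(\rho_{j_0},\rho_{j_1}).$$

For $\mathcal S$, the terms with $j>j_1$ contribute $O(w(j_1)L^{-k})=O(\rho_{j_1})$, because $\hat F,F\in\mathcal S$. Since $\max(\rho_{j_0},\rho_{j_1})\asymp\Delta_2$, the upper bound of Theorem 2 follows.

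For $\mathcal P$, the terms with $j>j_1=L$ contribute $O((H/L)^qI)$, by Lemmas 2 and 4(iii). Lemma 4(iii) also shows that $(H/L)^qI\gtrsim\rho_L$, and that $I\asymp w(L)L^{p/2-1}$ if $\theta\ge1/2$. Hence
$$\max\{\rho_{j_0},\,\rho_L,\,(H/L)^qI\}\asymp\max\{\rho_{j_0},\,(H/L)^qI\}\asymp\Delta_1. \tag{5.10}$$
This gives the upper bound of Theorem 1.

*A single wave.* The next construction is the Knapp example of Fourier restriction theory. For $1\le h\le L$, $L/2\le y\le2L$ and $0<\epsilon\le1$, put
$$D=\mathrm{diag}(\sqrt L/h,\,h^{-1/2},\dots,h^{-1/2}),\qquad\nu(x)=c\,\epsilon\,\zeta_D(x)\cos\big((\sqrt y+h/\sqrt L)\,x_1\big),$$
where $c\zeta\le\kappa$. The transform $\nu^*$ consists of two disjoint bumps of height at most $\epsilon$. On their support, $y\le|s|^2\le y+Ch$ and $|s'|\le\sqrt h$. Lemma 5 applies with $A=Ch$, and so
$$\|\nu\|^2\asymp\epsilon^2h^{q+1}L^{-1/2},\qquad n\chi^2(\kappa_D+\nu,\,\kappa_D)\lesssim\epsilon^2h^{4p}e^{L-y}. \tag{5.11}$$

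*Lower bounds for kernel estimators.* We use the inequality $|1-z|^2a+|z|^2b\ge\min(a,b)/2$, valid for $a,b\ge0$. If $F$ is a point mass, it shows that (2.1) is at least $cI$.

For $\mathcal S$, take $h=1$, $y=y_k$ and $\epsilon^2=c_2L^{1/2-k}$ with a small $c_2$. The spectrum of $\kappa_D$ lies in the unit ball, and $\|\kappa_D\|\to0$. By (5.11), $\kappa_D$, $\kappa_D+\nu$ and their images under orthogonal maps all belong to $\mathcal S$.

Let $a(s)$ be the average of $|\nu^*|^2$ over the sphere of radius $|s|$. Then $\int a\asymp L^{-k}$. The spectrum of $\nu$ covers a fraction $O(L^{-q})$ of each sphere, so $a\lesssim\epsilon^2L^{-q}\asymp e^{y_k}/n$. Averaging (2.1) over the orthogonal images of $\kappa_D+\nu$ yields
$$\Delta_K(\mathcal S)\gtrsim w(y_k+C)\int\min\{a(s),\,e^{y_k}/n\}\,ds\gtrsim w(y_k)L^{-k}.$$

*The minimax lower bound in Theorem 2.* If $p=1$, the pair $\kappa_D$, $\kappa_D+\nu$ just used has $n\chi^2\lesssim1$ by (5.11). Lemma 6(a) then gives the bound.

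Let $p\ge2$, $r_0\le r\le\sqrt L/8$ and $L^{-C}\le\epsilon\le1$. Apply Lemma 3 with
$$t^2=L+C_0-\ln\big(r^{2(p-1)}/\epsilon^2\big),$$
and put $F_l=\kappa_D+\epsilon\nu_l$. By Lemma 5, these are pdfs, and
$$n\chi^2(F_l,\kappa_D)\lesssim\epsilon^2e^{L-t^2}=e^{-C_0}r^{2(p-1)}.$$
Thus $n\chi^2(F_l,\kappa_D)\le(\ln N)/4$ for a large constant $C_0$.

Since $\|\nu_l\|^2\lesssim1/\det D$ and $|s|\lesssim t$ on the spectrum, $F_l\in\mathcal S$ provided that $\epsilon^2L^{k-1/2}\le c_3r^{p-1}$ with a small $c_3$. Under this condition, Lemmas 3(c), 4(i) and 6(b) give
$$\Delta(\mathcal S)\gtrsim w(L)\Big(\frac{r^{2(p-1)}}{\epsilon^2}\Big)^{\theta}\frac{\epsilon^2}{\sqrt L\,r^{p-1}}.$$
We make three choices, each with a sufficiently small constant $c$.

- If $k\ge p/2$, then $r=\sqrt L/8$ and $\epsilon^2=cL^{p/2-k}$ give $w(y_k)L^{-k}$.
- If $k<p/2$, then $r=\sqrt L/8$ and $\epsilon=c$ give $\rho_{j_0}$.
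- If $k<p/2$, then $r=r_0L^{(2k-1)/(2p-2)}$ and $\epsilon=c$ give $\rho_{j_1}$.

Hence $\Delta(\mathcal S)\gtrsim\Delta_2$.

*The minimax lower bound in Theorem 1.* For $p\ge2$, we already have $\Delta(\mathcal P)\ge\Delta(\mathcal S(1/2,1))\gtrsim\rho_{j_0}$. In view of (5.10), it remains to prove that $\Delta(\mathcal P)\gtrsim(H/L)^qI$ for every $p\ge1$.

Take $h=H$, $y=L+H$ and $\epsilon=1$ in (5.11). Then $n\chi^2\lesssim H^{4p}e^{-H}\lesssim1$, and Lemmas 4(iii) and 6(a) give
$$\Delta(\mathcal P)\gtrsim w(L)H^{q+1}L^{-1/2}=(H/L)^q\,w(L)L^{p/2-1}H.$$
If $\theta L\ge1$, this is the required bound. If $\theta L<1$, then $H=L$, and the bound dominates the part of $I$ with $|s|^2\le4L$.

For the rest of $I$, let $\nu$ be the unit mass at the origin minus $V_\delta$. Its positive and negative parts have equal masses of order one. After normalization, they are two members of $\mathcal P$. The transform $\nu^*$ vanishes for $|s|^2\le9L/4$, equals one for $|s|^2\ge4L$, and has bounded derivatives. By the Cauchy–Schwarz inequality and the Plancherel theorem,
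$$\|f_\xi*\nu\|_1\lesssim\sum_{|a|\le p}\|\partial^a(f_\xi^*\nu^*)\|\lesssim L^Ce^{-9L/8}=o(1/n).$$
Lemma 6(a) now gives $\Delta(\mathcal P)\gtrsim\int_{|s|^2>4L}w(|s|^2)ds$. $\square$

### 5.2 Supplementary statements and their proofs

**Lemma 4.** *Let (A2) and (A3) hold. Let $A>0$ be fixed, $H=\min(L,1/\theta)$ and $\bar\theta=\max(\theta_0,1/2)$.*

(i) $w(L-z)\asymp w(L)e^{\theta z}$ *for* $|z|\le A\ln L$.

(ii) $w(y-z)\le(1+z)^\alpha e^{\bar\theta z}w(y)$ *for* $L/2\le y\le L$ *and* $0\le z\le y$.

(iii) $w(L+AH)\asymp w(L)$ *and* $I\gtrsim w(L)L^{p/2-1}H$. *If $\theta L\ge1$, then*
$$I\asymp w(L)L^{p/2-1}H,\qquad\int_L^\infty w(y)y^{p/2-1}(1+y-L)^qdy\lesssim H^qI.$$

**Proof.** Let $\phi(y)=2\gamma\sigma^\beta y^{\beta/2}$, so that $\phi'(y)=\theta(y/L)^{\beta/2-1}$. The polynomial factor of $w$ changes by a bounded ratio while $y\asymp L$. Part (i) then follows from $\phi'(L)=\theta$ and $|\phi''|\lesssim1/L$ on $[L/2,2L]$.

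In (ii), the ratio of the polynomial factors is at most $(1+z)^\alpha$, since $\sigma\le1$. If $\beta\ge2$, then $\phi'\le\theta$ on $[0,L]$. If $\beta<2$, concavity gives $\phi(y)-\phi(y-z)\le z\phi(y)/y\le z/2$ for large $n$.

The first two claims of (iii) follow from $\phi(L+AH)-\phi(L)\lesssim\theta H\le1$. If $\theta L\ge1$, then $H=1/\theta$ and
$$\phi(L+Hz)-\phi(L)=\int_0^z\Big(1+\frac u{\theta L}\Big)^{\beta/2-1}du\ge c\min(z,z^{\beta/2}).$$
Substituting $y=L+Hz$ in the integrals, and using $1\le H\le L$, proves the other two claims. $\square$

For probability measures $F_0,F_1$, write
$$\chi^2(F_1,F_0)=\int\frac{(f_\xi*F_1-f_\xi*F_0)^2}{f_\xi*F_0}.$$

**Lemma 5.** *Let $D=\mathrm{diag}(D_1,\dots,D_p)$, $A\ge1$ and $0<\epsilon\le1$. Let $\nu\ne0$ be a real function with $|\nu|\le\epsilon\kappa_D$. Suppose that, on its spectrum, $|s|^2\ge y>0$ and $1+|s_l|\le AD_l$ for all $l$. Then $\kappa_D+\nu$ is a pdf, and*
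$$\chi^2(\kappa_D+\nu,\,\kappa_D)\lesssim A^{4p}\epsilon^2e^{-y}.$$

**Proof.** The function $\kappa_D+\nu$ is nonnegative and $\nu^*(0)=0$, so it is a pdf. Since $D_l\ge1/A$, restricting the convolution to $|\xi|\le1$ shows that $f_\xi*\kappa_D\gtrsim A^{-2p}\kappa_D$.

Let $\partial_D^a=\prod_l(D_l^{-1}\partial_l)^{a_l}$. By the Plancherel theorem,
$$\int f^2/\kappa_D\asymp\det D\sum_{|a|\le p}\|\partial_D^af^*\|^2.$$
On the spectrum of $\nu$, one has $|\partial_D^af_\xi^*|\lesssim A^pe^{-y/2}$ for $|a|\le p$. The Leibniz rule therefore gives
$$\int(f_\xi*\nu)^2/\kappa_D\lesssim A^{2p}e^{-y}\int\nu^2/\kappa_D\le A^{2p}\epsilon^2e^{-y}.\qquad\square$$

**Lemma 6.** (a) *Let $F_0,F_1\in\mathcal F$. If $n\chi^2(F_1,F_0)\lesssim1$ or $n\|f_\xi*(F_1-F_0)\|_1\le1$, then $\Delta(\mathcal F)\gtrsim\|f_\eta*(F_1-F_0)\|^2$.*

(b) *Let $F_1,\dots,F_N\in\mathcal F$, $N\ge16$. If $n\max_l\chi^2(F_l,F_0)\le(\ln N)/4$ for some $F_0\in\mathcal P$, then $\Delta(\mathcal F)\gtrsim\min_{1\le l<l'\le N}\|f_\eta*(F_l-F_{l'})\|^2$.*

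These are the two-point bound and Fano's inequality, with the Kullback–Leibler divergence bounded by $\chi^2$; see Tsybakov (2009, Chapter 2).
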